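# Extinction of White Noise under the Total Variation Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the total variation flow extinguishes Gaussian white noise. For an image of $n\times n$ pixels, the extinction time is of order $\log n$ with high probability. This holds for the continuous total variation, isotropic or defined by any other norm, and for that of the grid graph. The extinction time thus exceeds the dual norm of the noise, which governs variational denoising, by a factor of order $(\log n)^{1/4}$. With high probability, every extinction profile is spread over at least $n^c$ pixels for some $c>0$. On periodic grid graphs of dimension $d\ge3$, with probability tending to one, the extinction time equals the dual norm and the profile separates a single vertex from all others. We deduce that, on planar grid images of total variation at most $n$, the flow with any deterministic stopping time has a worst-case risk of larger order than variational denoising. We also prove that a random initialization recovers clusters that are planar grids coupled with strength $o(1/\log n)$.

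## 1 Introduction

The gradient flow of a total variation functional $J$,
$$
u'(t)=-p(t),\qquad p(t)\in\partial J(u(t)),\qquad u(0)=f, \tag{GF}
$$
serves both as a scale space for images and as a way of computing nonlinear eigenfunctions. It reaches the mean $\bar f$ of its datum at a finite *extinction time* $T(f)$. The shape that disappears last, the *extinction profile* $p^*$, satisfies $p^*\in\partial J(p^*)$ [2, 8]. Bungert, Burger and Tenbrinck [9] proposed to cluster a graph by starting (GF) from random values and reading a partition off $p^*$. In their experiments this succeeds on one data set and fails on another. This raises the question of what the flow does to a random datum. The same question underlies denoising, where one needs to know how long the flow must run before the noise is gone.

The general theory provides the bounds
$$
\|f\|_*\le T(f)\le C\|f\|,\qquad \|f\|_*:=\sup\{\langle f-\bar f,v\rangle: J(v)\le1\}, \tag{1}
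$$
see [8, 11]. The dual norm $\|f\|_*$ is the smallest parameter for which the variational model of Rudin, Osher and Fatemi [19] returns a constant. In the spectral case, which includes one-dimensional signals, the flow and the variational model agree and the first inequality is an equality [8]. Noisy data in one dimension were studied in [7]. In two dimensions the methods are known to differ in examples [13, 14].

For white noise $\xi$ on $n\times n$ pixels, the right side of (1) is of order $n$. The left side is of order $(\log n)^{3/4}$ by a theorem of Ding and Wirth [10], which goes back to the grid matching problem of Leighton and Shor [16]. A sharp constant for a linearized version was obtained in [18]. These works concern static variational problems, and we know of no corresponding result for the flow. We prove the following, with probability tending to one as $n\to\infty$.

- **In the plane,** $T(\xi)$ is of order $\log n$. Each part of a nontrivial partition obtained by thresholding an extinction profile has area at least $n^c$ (Theorem 1). Neither bound in (1) gives the right order.
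- **On periodic grid graphs of dimension $d\ge3$,** $T(\xi)=\|\xi\|_*$. The extinction profile takes two values and isolates the vertex where $|\xi|$ is largest (Theorem 2).

In the plane, the sum of the noise over a square is comparable to the perimeter, so one expects the flow to spend a time of order one on each dyadic scale. The main difficulty is to show that it cannot gain by treating many scales at once, as the variational model does. We do this with a barrier argument. If a perturbation placed on a thin ring stays there, then the ring also confines perturbations placed inside it. We combine this with a Gaussian shift, an idea due to Aizenman and Wehr [1] for the random field Ising model. Our upper bounds adapt the energy methods of Nash and De Giorgi.

Section 2 fixes the setting and collects two local inequalities. Section 3 contains the two theorems, and Section 4 applies the planar results to denoising and spectral clustering.

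## 2 Gradient Flows and Noise

Let $\Omega=(0,n)^2$ be divided into unit pixels, let $\varphi$ be a norm on $\mathbb R^2$, and let
$$J(u)=\int_\Omega\varphi(Du)$$
on $L^2(\Omega)$. The $L^2$ norm is denoted by $\|\cdot\|$. Positive constants $c,C$ may change from line to line and depend only on $\varphi$, or on $d$ in Section 3.2. We write $S_tf$ for the solution of (GF). An extinction profile of $f$ is a strong limit of
$$
\frac{S_tf-\bar f}{T-t}=\frac1{T-t}\int_t^Tp(s)\,ds
$$
along a sequence $t\uparrow T=T(f)$. Every such limit is a nonzero eigenfunction [8].

The following facts are standard [3, 17]. The map $S_t$ is odd, order preserving and nonexpansive in $L^2$ and $L^\infty$. It preserves the mean and commutes with the addition of constants. Homogeneity gives [5]
$$
\|p(t)\|_q\le\frac{2\|u(s)\|_q}{t-s},\qquad s<t,\quad q\in\{2,\infty\}. \tag{2}
$$
Solutions are characterized by $u'=\operatorname{div}z$, where the dual norm $\varphi^\circ(z)$ is at most one, the normal trace of $z$ vanishes, and $(z,Du)=\varphi(Du)$. Here $(z,Dv)$ is Anzellotti's pairing [4], a measure that is bilinear in $(z,v)$ and bounded by $\varphi(Dv)$. For every open square $Q$, with $v_Q$ the mean of $v$ over $Q$, we have the scale-invariant inequality
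$$
\|v-v_Q\|_{L^2(Q)}\le C|Dv|(Q). \tag{3}
$$

This setting contains the flow on the $n\times n$ grid graph, for which $J(u)=\sum_{\{x,y\}\text{ edge}}|u(x)-u(y)|$ (cf. [14]). Indeed, assign the flux of each edge to the common side of its two pixels, assign zero to the sides on $\partial\Omega$, and interpolate $z_i$ linearly in $x_i$ within each pixel. The graph solution then solves (GF) for $\varphi=|\cdot|_1$.

The next lemma states the usual Kato and Caccioppoli inequalities in the form we need.

**Lemma 1.** Let $u,\tilde u$ be solutions with bounded data and let $\omega\ge0$ be Lipschitz. Let $v=u$ or $v=(u-\lambda)_+$ with $\lambda\in\mathbb R$. For almost every $t$,
$$
\frac d{dt}\int\omega\,(u-\tilde u)_+\le C\int_{\{u>\tilde u\}}|\nabla\omega|, \tag{4}
$$
$$
\frac d{dt}\int\omega v^2\le-c\int\omega\,|Dv|+C\int|v||\nabla\omega|. \tag{5}
$$

*Proof.* Green's formula reads
$$\int\omega v\operatorname{div}z=-\int\omega\,(z,Dv)-\int v\,z\cdot\nabla\omega.$$
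By the coarea formula, $\varphi(Du)=\varphi(Dv)+\varphi(D(u-v))$. Hence $(z,Dv)=\varphi(Dv)$, and (5) follows.

For $w=u-\tilde u$ and $\zeta=z-\tilde z$, expanding the pairing gives $(\zeta,Dw)\ge0$. Let $\vartheta:\mathbb R\to[0,1]$ be increasing and $C^1$. By [4, Prop. 2.8], the density of $(\zeta,D\vartheta(w))$ with respect to $|D\vartheta(w)|$ equals that of $(\zeta,Dw)$ with respect to $|Dw|$. It is therefore nonnegative, and Green's formula yields $\int\omega\vartheta(w)w'\le C\int\vartheta(w)|\nabla\omega|$. Letting $\vartheta\to1_{(0,\infty)}$ pointwise proves (4). ∎

*White noise* $\xi$ is the function that takes independent standard Gaussian values on the pixels, or on the vertices of a graph. A $1$-Lipschitz function $F$ of $\xi$ satisfies [6]
$$
\operatorname{Var}F\le1,\qquad\mathbb P(F>\mathbb EF+r)\le e^{-r^2/2}. \tag{6}
$$
Since $S_t$ is nonexpansive, this applies to every $1$-Lipschitz function of $S_t\xi$. Since $S_t$ is odd, $\mathbb ES_t\xi=0$.

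## 3 Extinction Times and Profiles of White Noise

### 3.1 The Planar Case

We first show that each scale costs at most a constant amount of time. Call $R$ *admissible* if $R=2^{-k}n\ge1$ for an integer $k\ge0$, and let $\mathcal D_R$ be the partition of $\Omega$ into squares $Q$ with side $R$ and centers $x_Q$. For $P\in\mathcal D_R$ and a constant $K\ge1$, put
$$\omega_P(x)=\exp\big(-|x-x_P|/(KR)\big).$$
On each $Q$, this weight is within a factor $e$ of $\omega_P(x_Q)$. Thus (5) implies
$$
\frac d{dt}\int\omega_Pv^2\le\sum_{Q\in\mathcal D_R}\omega_P(x_Q)\Big(-c|Dv|(Q)+\frac CK\|v\|_{L^2(Q)}\Big), \tag{7}
$$
with $c,C$ independent of $K$.

**Lemma 2.** For functions $\rho(t)\ge0$ in $L^1(\Omega)$, let $b_Q=(\int_Q\rho)^{1/2}$, $b=\max_Qb_Q$ and $Y_P=\int\omega_P\rho$. Suppose that every $Y_P$ is continuous on $[s,t]$, locally absolutely continuous on $(s,t)$, and satisfies
$$Y_P'\le\sum_Q\omega_P(x_Q)(\Lambda-c_0b_Q)$$
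with $\Lambda\ge0$ and $c_0>0$. Then, with constants depending on $K$ and $c_0$,
$$b(t)\le\max\{C\Lambda,\ Cb(s)-c(t-s)\}.$$

*Proof.* Since $\sum_Q\omega_P(x_Q)\le CK^2$, the function $Y=\max_PY_P$ is comparable to $b^2$. If $Y>0$ and $P$ attains the maximum, then $\sum_Q\omega_P(x_Q)b_Q\ge cY/b\ge c\sqrt Y$. Hence $Y'\le C\Lambda-c\sqrt Y$ almost everywhere. So $\sqrt Y$ decreases with speed at least $c/4$ whenever it exceeds $2C\Lambda/c$. ∎

**Proposition 1.** There are constants $C_1,\tau,\beta_0>0$ such that $u(t)=S_t\xi$ satisfies
$$
\mathbb E\|u(t)\|_{L^2(Q)}^2\le C_1^2\qquad\text{for admissible }R,\quad Q\in\mathcal D_R,\quad t\ge\tau\log_2(2R).
$$
The same holds for a random Lipschitz curve $u$ with $u(0)=\xi$ under two conditions: each $u(t)$ is an odd $1$-Lipschitz function of a standard Gaussian vector, and (5) holds for $v=u$ with an additional term $2\beta\int_{\partial\Omega}\omega|u|$ on the right, where $\beta\le\beta_0$.

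*Proof.* Let $\rho=\mathbb Eu^2$. We have $\|u\|_{L^2(Q)}^2=U^2+Z^2$ with $U=\|u-u_Q\|_{L^2(Q)}$ and $Z=Ru_Q$. Both are $1$-Lipschitz functions of the Gaussian vector, and $\mathbb EZ=0$. By (6), $b_Q^2\le(\mathbb EU)^2+2$. Together with (3) this gives
$$\mathbb E|Du|(Q)\ge c\,(b_Q-\sqrt2).$$
By the trace inequality, the boundary term adds at most $C\beta(|Du|(Q)+\|u\|_{L^2(Q)})$ to the bracket in (7). Fix $K$ large and $\beta_0$ small. The expectation of (7) then gives the hypothesis of Lemma 2, with constants independent of $R$.

Consequently there are $C_1\ge1$ and $\tau$ such that $b(s)\le2C_1$ implies $b(t)\le C_1$ for all $t\ge s+\tau$. On the smallest admissible scale we have $b(0)=R<2$. Passing from $R$ to $2R$ at most doubles $b$. Induction over the scales proves the claim. ∎

Next we show that the scales cannot be traversed faster. For a union of pixels $Q$, we measure how much of a perturbation placed on $Q$ has moved by time $t$:
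$$
L(Q,t):=\sup\frac1{|a|}\,\mathbb E\big\|S_s(g+\xi+a1_Q)-S_s(g+\xi)-a1_Q\big\|_1 .
$$
The supremum is over $s\le t$, $a\ne0$ and all deterministic $g\in L^\infty(\Omega)$. Since a perturbation can be absorbed into $g$, the triangle inequality shows that $L(\cdot,t)$ is subadditive on disjoint sets.

Write $\xi=\xi^\perp+\eta1_Q$, where $\eta=\xi_Q$ is Gaussian with variance $1/|Q|$ and independent of $\xi^\perp$. The random function
$$m(y):=\int_{\Omega\setminus Q}S_s(g+\xi^\perp+y1_Q)$$
is nondecreasing and Lipschitz. The difference of the two solutions in the definition of $L$ lies between $0$ and $a$ and has integral $a|Q|$. The $L^1$ norm there is therefore $2|m(\eta+a)-m(\eta)|$, which gives
$$
L(Q,t)=2\sup_{g,\ s\le t}\mathbb E\,m'(\eta)\le2|Q|. \tag{8}
$$
For an integer $M\ge2$, let $\mathcal Q_j$ consist of the nonempty sets $\Omega\cap M^j(k+[0,1)^2)$ with $k\in\mathbb Z^2$.

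**Proposition 2.** There is an integer $M$, depending only on $\varphi$, such that
$$L(Q,t)\le2e^{Mt}R^{3/2}\qquad\text{for all }t\ge0,\quad j\ge0,\quad R=M^j,\quad Q\in\mathcal Q_j.$$

*Proof.* Let $G_j(t)=M^{-2j}\max_{Q\in\mathcal Q_j}L(Q,t)$. We claim that
$$
G_{j+1}(t)\le C_0\Big(\frac1MG_j(t)+\int_0^tG_j(r)\,dr\Big) \tag{9}
$$
with $C_0\ge1$ independent of $M$. Given this, fix $M\ge4C_0^2$. Since $G_0\le2$, induction yields $G_j(t)\le2M^{-j/2}e^{Mt}$, which is the assertion.

To prove (9), let $R=M^j$, $Q\in\mathcal Q_{j+1}$ and $A=1/(MR)$.

*Step 1: reduction to amplitude $A$.* We have $A^2|Q|\le1$. For $0\le b\le A/2$, the density $\gamma$ of $\eta$ therefore satisfies
$$\gamma(y+b)+\gamma(y-b)\ge2e^{-b^2|Q|/2}\gamma(y)\ge\gamma(y).$$
Multiplying by $m'(y)\ge0$ and integrating in $y$ and $b$ gives
$$\tfrac A2\,\mathbb E\,m'(\eta)\le\mathbb E\big[m(\eta+\tfrac A2)-m(\eta-\tfrac A2)\big].$$
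Absorb $-\frac A21_Q$ into $g$, and write $f=g+\xi$ and $w(s)=S_s(f+A1_Q)-S_sf$. By (8),
$$
L(Q,t)\le\frac4A\sup_{g,\ s\le t}\mathbb E\int_{\Omega\setminus Q}w(s). \tag{10}
$$

*Step 2: the barrier.* Up to a null set, the ring
$$F=\{x\in\Omega:0<\operatorname{dist}_\infty(x,Q)<R\}$$
is a union of at most $8M$ members of $\mathcal Q_j$. Hence $L(F,t)\le8MR^2G_j(t)$. We compare $w$ with two perturbations of the ring,
$$k(s)=S_s(f-A1_F)-S_sf,\qquad h(s)=S_s(f+2A1_F)-S_sf.$$
Since $f+A1_Q\le f+A-A1_F$, we have $w\le A+k$. Thus
$$\int_Fw\le\|k+A1_F\|_1.$$
Beyond the ring we use $w\le h+(w-h)_+$. With $\omega=\min\{1,\operatorname{dist}_\infty(\cdot,Q)/R\}$, this gives
$$\int_{\Omega\setminus(Q\cup F)}w\le\|h-2A1_F\|_1+\int\omega\,(w-h)_+.$$
The last integral vanishes at time zero, and $w-h$ is the difference of two solutions. The gradient of $\omega$ vanishes outside $F$ and is bounded by $1/R$. At a point of $F$ where $w>h$ we have $h<A$, and so $|h-2A|>A$. By (4),
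$$\frac d{ds}\int\omega\,(w-h)_+\le\frac C{RA}\|h-2A1_F\|_1.$$
Adding the estimates and taking expectations, we obtain for $s\le t$
$$\mathbb E\int_{\Omega\setminus Q}w(s)\le3A\,L(F,t)+\frac CR\int_0^tL(F,r)\,dr.$$
Now (10) gives $L(Q,t)\le12L(F,t)+CM\int_0^tL(F,r)\,dr$. Inserting the bound for $L(F,\cdot)$ and dividing by $M^2R^2$ proves (9). ∎

**Theorem 1.** Let $J$ be the total variation on $(0,n)^2$ for a norm $\varphi$, or that of the $n\times n$ grid graph. For all sufficiently large $n$ the following holds.

1. With probability at least $1-Cn^{-1/4}$,
$$c\log n\le T(\xi)\le C\log n.$$
For every deterministic bounded $g$, the lower bound also holds for $T(g+\xi)$, with the same constants.
2. For all $t\ge0$,
$$c\,(1+n^2e^{-Ct})\le\mathbb E\|S_t\xi\|^2\le C\,(1+n^2e^{-ct}).$$
3. With probability at least $1-Cn^{-1/4}$, the noise has an extinction profile, and every extinction profile satisfies $\|p^*\|_\infty\le n^{-c}$. Moreover, whenever $\{p^*>\lambda\}$ and $\{p^*\le\lambda\}$ both have positive area, both have area at least $n^c$.

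*Proof.* Ad 1.: Let $t_1=\tau\log_2(2n)$. By Proposition 1 and (6), $\|S_{t_1}\xi\|\le C_1+\sqrt{2\log n}$ with probability at least $1-1/n$. On this event, (1) gives $T(\xi)\le t_1+C\|S_{t_1}\xi\|\le C\log n$.

For the lower bound, take $Q=(0,R)^2$ with $R=M^j\in(n/(2M),n/2]$, and let $m$ be defined with $s=t$. If $T(g+\xi)\le t$, the solution at time $t$ equals its mean. Then $m$ agrees at $\eta$ with an affine function that is determined by $g$ and $\xi^\perp$ and has slope $|Q|(1-|Q|/n^2)\ge|Q|/2$. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. By Markov's inequality, (8) and Proposition 2,
$$
\mathbb P\big(T(g+\xi)\le t\big)\le\mathbb P\big(m'(\eta)\ge|Q|/2\big)\le\frac{L(Q,t)}{|Q|}\le Ce^{Mt}n^{-1/2}.
$$
It remains to choose $t=t_0:=(\log n)/(4M)$.

Ad 2.: For $t\le2\tau$ the upper bound follows from $\|S_t\xi\|\le\|\xi\|$. Otherwise, let $R$ be the largest admissible scale with $\tau\log_2(2R)\le t$. Then $R=n$ or $R\ge2^{t/\tau}/4$, and Proposition 1 gives $\mathbb E\|S_t\xi\|^2\le C_1^2n^2/R^2$.

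For the lower bound, conservation of mass and Gaussian integration by parts in $\eta$ give
$$
\mathbb E\Big[\int_QS_t\xi\int_Q\xi\Big]=|Q|-\mathbb E\,m'(\eta)\ge|Q|-\tfrac12L(Q,t). \tag{11}
$$
Let $R=M^j$ be the smallest power of $M$ with $R\ge4e^{2Mt}$. For a full square $Q\in\mathcal Q_j$, the right side of (11) is at least $|Q|/2$. By the Cauchy–Schwarz inequality, $\mathbb E\|S_t\xi\|_{L^2(Q)}^2\ge1/4$. If $R\le n$, there are at least $(n/2R)^2$ such squares. In any case, conservation of the mean gives $\mathbb E\|S_t\xi\|^2\ge1$. Since $R\le4Me^{2Mt}$, the claim follows.

Ad 3.: Let $u=S_t\xi$ and $s=t_0/2$. Let $R$ be the largest admissible scale with $\tau\log_2(2R)\le s$, so that $R\ge n^c$. With probability at least $1-C/n$,
$$
\|u(t)\|_{L^2(Q)}\le B:=C\sqrt{\log n}\qquad\text{for all }Q\in\mathcal D_R,\ t\in[s,t_0].
$$
For times in a grid of mesh $1/n$, this follows from Proposition 1, (6) and a union bound. It extends to all times by (2), on the event $\|\xi\|\le2n$.

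The function $v=(u-2B/R)_+$ is then nonzero on at most a quarter of each $Q$. Hence
$$\|v\|_{L^2(Q)}\le2\|v-v_Q\|_{L^2(Q)}\le C|Dv|(Q).$$
For large $K$, (7) gives the hypothesis of Lemma 2 with $\rho=v^2$ and $\Lambda=0$. Thus $v=0$ on $[s+CB,t_0]$, and this interval contains $t_0-1$. The same applies to $-u$. By (2),
$$\|p(t)\|_\infty\le4B/R\le n^{-c}\qquad\text{for all }t\ge t_0.$$
On the event $T(\xi)>t_0$, the averages $q(t)=(T-t)^{-1}\int_t^Tp$ obey the same bound. Also $J(q(t))=\langle p(t),q(t)\rangle$ is bounded, so these averages are precompact in $L^2$. Profiles therefore exist and satisfy $\|p^*\|_\infty\le n^{-c}$.

Finally, let $E=\{p^*>\lambda\}$. Since $p^*\in\partial J(p^*)$, the coarea formula gives $J(1_E)=\int_Ep^*$ for almost every $\lambda$, and lower semicontinuity extends this to all $\lambda$. Put $a=\min\{|E|,|\Omega\setminus E|\}$. As $p^*$ has mean zero, (3) yields $c\sqrt a\le J(1_E)\le a\|p^*\|_\infty$. This proves the last assertion. ∎

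**Corollary 1.** In the setting of Theorem 1, with probability tending to one,
$$c\,(\log n)^{1/4}\le\frac{T(\xi)}{\|\xi\|_*}\le C\,(\log n)^{1/4}.$$

*Proof.* Let $W=\max_E|\int_E\xi|/|\partial E|$, where $E$ ranges over nonempty unions of pixels and $|\partial E|$ is the perimeter in $\mathbb R^2$. The maximum is attained on a connected set, and $\mathbb EW$ is of order $(\log n)^{3/4}$ by [10, Thm. 1.6, Prop. 2.2 and Eq. (11)].

Averaging over pixels increases $J$ by at most a constant factor. By the coarea formula, $\|\xi\|_*$ is therefore comparable to the maximum of $|\int_E(\xi-\bar\xi)|/J(1_E)$ over such sets with $|E|\le n^2/2$. For these sets $|\partial E|\le CJ(1_E)$. For all sets, $J(1_E)\le C|\partial E|$ and $|E|\le n|\partial E|$. It follows that
$$cW-Cn|\bar\xi|\le\|\xi\|_*\le CW+Cn|\bar\xi|.$$
Here $n\bar\xi$ is a standard Gaussian. By (3), $\|\cdot\|_*$ is $C$-Lipschitz, so (6) gives
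$$
\mathbb P\big(c(\log n)^{3/4}\le\|\xi\|_*\le C(\log n)^{3/4}\big)\ge1-2e^{-c(\log n)^{3/2}}. \tag{12}
$$
Theorem 1 completes the proof. ∎

**Remark 1 (Continuum limit).** The function $n(S_t\xi)(nx)$ solves (GF) on the unit square, and its datum approximates continuous white noise. For a rectangle $Q$ of pixels, (6) and (11) give $\mathbb E(\int_Q(S_t\xi-\xi))^2\le L(Q,t)$. By subadditivity, $L(Q,t)\le2e^{Mt}R^{-1/2}n^2+8nR$ for every power $R$ of $M$. This is $o(n^2)$ if $R$ is of order $\sqrt n$ and $t\le(\log n)/(8M)$. Tested against rectangles, the rescaled noise is thus asymptotically unchanged at such times, although it is extinct by time $C\log n$.

### 3.2 The Higher-Dimensional Case

Let $d\ge3$, $d'=d/(d-1)$, $V=(\mathbb Z/n\mathbb Z)^d$ and $N=n^d$. Let $J$ be the total variation of the nearest-neighbor graph on $V$. Distances are taken in the maximum norm. The flow reads
$$u'(x)=\sum_{y\sim x}z(x,y),$$
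where $z$ is antisymmetric, $|z|\le1$, and $z(x,y)=\operatorname{sign}(u(y)-u(x))$ if the two values differ. In particular $|u'|\le2d$, and a strict local maximum decreases with speed exactly $2d$.

We shall treat the largest values of the noise as sources located on a sparse set $X\subset V$. For $\psi\ge0$ vanishing on $X$, let $J_X(\psi)=\sum_{x\in X}\sum_{y\sim x}\psi(y)$. Suppose that $\psi$ is supported in a cube of side at most $n/2$, and that at most one point of $X$ is within distance one of this cube. Then
$$
J(\psi)\ge2d\,\|\psi\|_{d'},\qquad J(\psi)\ge2d\,J_X(\psi). \tag{13}
$$
The first bound is the Sobolev inequality that follows from the Loomis–Whitney inequality. For the second, let $y$ be a vertex of the cube adjacent to $x\in X$. Consider the edge $\{x,y\}$ and the $2d-1$ rays that start at $y$ in the other coordinate directions and stop on leaving the cube. Each carries variation at least $\psi(y)$, and all these paths, for all $y$, are edge-disjoint.

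For positive integers $K$ and $R$, put $\omega_y(x)=\exp(-|x-y|/(K^2R))$. Let $\kappa_y=2$ if $\operatorname{dist}(y,X)\le KR$ and $\kappa_y=1$ otherwise. We use the local norm
$$[v]_R:=\max_{y\in V}\kappa_y\|\omega_y^{1/d}v\|_d.$$

**Lemma 3.** Let $K$ be large, let $KR\le n/2$, and let the points of $X$ have mutual distances greater than $3KR$. Let $u$ be a solution and $v=(u-\lambda)_+1_{V\setminus X}$. Suppose that, during a time interval, $v$ vanishes on at least a tenth of every cube of side $R$. Then on this interval $[v]_R$ decreases with speed at least $2d-C/K$ until it reaches zero, where it stays. The constant $C$ depends only on $d$.

*Proof.* Fix $\omega=\omega_{y_0}$ and let $\psi=v^{d-1}$. Put
$$D=\sum_{\{x,y\}\text{ edge}}\tfrac12(\omega(x)+\omega(y))\,|\psi(x)-\psi(y)|,$$
and let $D_X$ be the contribution of the edges meeting $X$. The Poincaré inequality on cubes of side $R$, averaged over all translates, gives $\sum\omega\psi\le CRD$.

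On an edge that avoids $X$ we have $z(x,y)(\psi(y)-\psi(x))=|\psi(y)-\psi(x)|$. On the other edges we use $|z|\le1$. Summation by parts yields
$$
\frac1d\frac d{dt}\sum\omega v^d\le-D+2D_X+\frac C{K^2R}\sum\omega\psi\le-D+2D_X+\frac CKD. \tag{14}
$$

Let $B_y=y+\{0,\dots,KR-1\}^d$ and $\psi_y=\psi1_{B_y}$. For numbers $a_y$, write $\langle a_y\rangle=(KR)^{-d}\sum_y\omega(y)a_y$. The weight $\omega$ varies by a factor $1+O(1/K)$ on $B_y$ and its neighbors. Of the cubes containing one endpoint of a given edge, a fraction $1/(KR)$ misses the other. Using $\sum\omega\psi\le CRD$ again, we find
$$\langle J(\psi_y)\rangle=(1+O(1/K))D,\qquad\langle J_X(\psi_y)\rangle=(1+O(1/K))D_X.$$
If $\kappa_y=1$, then $J_X(\psi_y)=0$. So in all cases (13) gives
$$J(\psi_y)-2J_X(\psi_y)\ge J(\psi_y)/\kappa_y\ge2d\,b_y^{d-1}/\kappa_y,\qquad b_y:=\|v1_{B_y}\|_d.$$
The right side of (14) is therefore at most $-(2d-C/K)\langle b_y^{d-1}/\kappa_y\rangle$.

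Finally, $\kappa_yb_y\le e^{1/K}[v]_R$ and $\langle b_y^d\rangle\ge e^{-1/K}\sum\omega v^d$. Whenever $v\ne0$, we obtain
$$\frac1d\frac d{dt}\sum\omega v^d\le-\Big(2d-\frac CK\Big)\frac{\sum\omega v^d}{[v]_R}.$$
The claim follows by taking for $y_0$ a maximizer in the definition of $[v]_R$. ∎

**Theorem 2.** Fix $d\ge3$, let $\xi$ be white noise on $V$, and let $x^*$ maximize $|\xi|$. With probability tending to one as $n\to\infty$,
$$
T(\xi)=\|\xi\|_*=\frac{|\xi(x^*)-\bar\xi|}{2d},
$$
and the extinction profile is
$$
p^*=\operatorname{sign}(\xi(x^*))\,2d\,\Big(1_{\{x^*\}}-\frac1{N-1}1_{V\setminus\{x^*\}}\Big).
$$
In particular, $T(\xi)/\sqrt{\log n}\to1/\sqrt{2d}$ in probability.

*Proof.* Let $u=S_t\xi$, $\mu=\sqrt{2\log N}$, $\delta=10^{-3}$ and $X=\{|\xi|>0.99\mu\}$. Fix $K\ge100$ so that the speed in Lemma 3 is at least $2d(1-\delta)$. Below we fix a small $\varepsilon\le\delta/4$ and then an integer $R_0$, both independent of $n$. With probability tending to one, the following statements hold.

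(a) The points of $X$ have mutual distances at least $n^{9/10}$.

(b) The two largest values $\mu_1>\mu_2$ of $|\xi|$ lie in $[(1-\delta/2)\mu,2\mu]$, and $\mu_1-\mu_2\ge\mu^{-2}$.

(c) For all cubes $Q$ and all $t\le\mu$,
$$\Big|\sum_Qu(t)\Big|\le C\mu|Q|^{1/2},\qquad\|u(t)1_Q\|_2\le|Q|^{1/2}+C\mu.$$

(d) For $R=R_0$ and all $y$, $\|\omega_y^{1/d}\xi\|_2\le\mu+\sqrt\mu$.

For (a), the expected number of closer pairs is at most $CN^{1.9-2\cdot0.99^2}\to0$. Statement (b) follows from extreme value theory [15], since $\mu_i/\mu\to1$ and $\mu(\mu_1-\mu_2)$ converges in law to an exponential variable. For (c), translation invariance gives $\mathbb Eu(t,x)^2\le1$. We then use (6), a union bound over cubes and times of mesh $1/N$, and $|u'|\le2d$. For (d) we use (6) and the fact that the expectation is bounded independently of $n$.

We assume (a)–(d) and, by symmetry, $\xi(x^*)>0$.

*Step 1: the background drops below $\varepsilon\mu$.* Let $v=(\pm u-\varepsilon\mu)_+1_{V\setminus X}$. By (c), for large $n$ a cube of side $R_0$ contains at most $C/\varepsilon^2$ points with $v>0$. We choose $R_0$ so that Lemma 3 applies on $[0,\mu]$.

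If $\kappa_y=1$, interpolation between $\ell^2$ and $\ell^\infty$ and (d) give
$$\|\omega_y^{1/d}v(0)\|_d\le(0.99\mu)^{1-2/d}(\mu+\sqrt\mu)^{2/d}\le(1-3\delta)\mu.$$
If $\kappa_y=2$, a point of $X$ contributes at least $0.99^3\mu^2$ to the squared norm in (d). Hence $\|\omega_y^{1/d}v(0)\|_d\le\|\omega_y^{1/d}v(0)\|_2\le\mu/5$. Thus $[v(0)]_{R_0}\le(1-3\delta)\mu$, and Lemma 3 yields
$$
|u(t)|\le\varepsilon\mu+\big((1-2\delta)\mu-2dt\big)_+\qquad\text{on }V\setminus X,\quad t\le\mu. \tag{15}
$$

*Step 2: the background becomes polynomially small.* Put $\lambda_*=n^{-11/10}$. Suppose that $|u|\le\lambda$ on $V\setminus X$ during $[s,\mu]$, where $\lambda_*\le\lambda\le\varepsilon\mu$. For a large constant $C_2$, let
$$R=\lceil(C_2\mu/\lambda)^{2/d}\rceil\le n^{4/5}.$$
By (a), a cube $Q$ of side $R$ contains at most one point of $X$, and there $|u|\le2\mu$. If $u>\lambda/2$ on more than nine tenths of $Q$, then
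$$\sum_Qu\ge0.35\lambda R^d-2\mu\ge0.35\,C_2\mu R^{d/2}-2\mu,$$
which contradicts (c). The same holds for $-u$.

Hence Lemma 3 applies at level $\lambda/2$, with $[v(s)]_R\le C\lambda R$. The bound $\lambda$ improves to $\lambda/2$ after a time $C\lambda R\le C\mu(\lambda/\mu)^{1/3}$. We start at $s=(1-2\delta)\mu/(2d)$ with $\lambda=\varepsilon\mu$ and iterate. The total time is at most $C\varepsilon^{1/3}\mu$, with $C$ independent of $\varepsilon$. We fix $\varepsilon$ so that this is at most $\delta\mu/(2d)$. Then
$$
|u(t)|\le\lambda_*\qquad\text{on }V\setminus X,\quad(1-\delta)\mu/(2d)\le t\le\mu. \tag{16}
$$

*Step 3: only $x^*$ remains.* Let $\ell(t)=\mu_2-2dt$ and define $t_2$ by $\ell(t_2)=\lambda_*$. For large $n$ we have $t_2<\mu$. By (b), (15) and (16), $|u|\le\ell$ on $V\setminus X$ during $[0,t_2]$.

A point $x\in X$ has no neighbor in $X$. Whenever $|u(t,x)|>\ell(t)$, it is therefore a strict local extremum and $|u(t,x)|$ decreases with speed $2d$. It follows that $(|u(t,x)|-\ell(t))_+$ is constant on $[0,t_2]$. At time $t_2$ we thus have $|u|\le\lambda_*$ on $V'=V\setminus\{x^*\}$, while
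$$u(t_2,x^*)=\mu_1-2dt_2\ge\lambda_*+\mu^{-2}.$$

*Step 4: the background becomes constant.* Let $J'$ be the total variation of the graph induced on $V'$. On $V'$, let $b$ be $u$ minus its mean over $V'$, and let $\psi=|b|^{d-2}b$, with mean $\bar\psi$. As long as $x^*$ is a strict local maximum,
$$\frac1d\frac d{dt}\|b\|_d^d=-J'(\psi)+\sum_{y\sim x^*}(\psi(y)-\bar\psi).$$
Extend $\psi$ to $x^*$ by its value at one neighbor. The neighbors of $x^*$ are connected within $V'$, so $J(\psi)\le CJ'(\psi)$. The Sobolev–Poincaré inequality on $V$ then gives $\|\psi-\bar\psi\|_{d'}\le CJ'(\psi)$.

Consider again the $2d-1$ rays from each neighbor of $x^*$, now of length $\lfloor n/4\rfloor$. Each contains a vertex where $|\psi-\bar\psi|\le Cn^{-1/d'}J'(\psi)$. Since the rays are edge-disjoint,
$$(2d-1)\sum_{y\sim x^*}|\psi(y)-\bar\psi|\le(1+o(1))J'(\psi).$$
Define $a$ by $|a|^{d-2}a=\bar\psi$. Then $|b-a|^{d-1}\le C|\psi-\bar\psi|$, and $\|b\|_d\le2\|b-a\|_d$ because $b$ has mean zero. Altogether,
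$$\frac1d\frac d{dt}\|b\|_d^d\le-\tfrac12J'(\psi)\le-c\|b\|_d^{d-1}.$$
Since $\|b(t_2)\|_d\le2n\lambda_*$, the function $b$ vanishes after a further time $Cn^{-1/10}$. This is shorter than $\mu^{-2}/(4d)$, a time during which $x^*$ certainly remains a strict maximum.

From then on $b=0$. The value at $x^*$ keeps decreasing with speed $2d$, and the common value on $V'$ increases with speed $2d/(N-1)$, until both equal $\bar\xi$. This proves the formulas for $T(\xi)$ and $p^*$. Testing the dual norm with $1_{\{x^*\}}/(2d)$ gives $\|\xi\|_*\ge T(\xi)$, and the first inequality in (1) gives equality. ∎

## 4 Applications

We now work on planar grid graphs and draw two consequences of Section 3.1.

### 4.1 Denoising by Early Stopping

An image $g$ can be estimated from $g+\xi$ by stopping the flow, or by the variational model
$$P_\alpha f=\arg\min_u\tfrac12\|u-f\|^2+\alpha J(u).$$
The risk of the latter is known up to logarithmic factors [12, 20]. We compare the two methods on $\mathcal G=\{g:J(g)\le n\}$, the scaling that corresponds to sampling a fixed image of bounded variation [20].

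**Corollary 2.** For large $n$, with the infima taken over deterministic parameters,
$$
c\,n\log n\le\inf_{t\ge0}\ \sup_{g\in\mathcal G}\ \mathbb E\|S_t(g+\xi)-g\|^2\le C\,n\log n,
$$
whereas
$$
\inf_{\alpha\ge0}\ \sup_{g\in\mathcal G}\ \mathbb E\|P_\alpha(g+\xi)-g\|^2\le C\,n(\log n)^{3/4}.
$$

*Proof.* Let $r=S_t(g+\xi)-S_t\xi-g$, and let $p,q$ be the subgradients of the two flows. We have $r(0)=0$, and monotonicity of $\partial J$ gives $\frac12\frac d{dt}\|r\|^2\le\langle p-q,g\rangle\le2J(g)$. By Theorem 1,
$$\mathbb E\|S_t(g+\xi)-g\|^2\le8tJ(g)+C(1+n^2e^{-ct}).$$
Taking $t=C\log n$ proves the upper bound.

For the lower bound, let $s=c\log n$ with $c$ small. If $t\le s$, Theorem 1 shows that the risk at $g=0$ is at least $n^{3/2}$. For $t\ge s$, let $g=16s$ on $\lfloor n/(64s)\rfloor$ pairwise nonadjacent interior vertices and $g=0$ elsewhere. Then $g\in\mathcal G$. Under the flow of $g$, these vertices remain strict local maxima until time $s$, so $S_tg\le12s$ for all $t\ge s$. With probability at least $1/2$ we have $\|\xi\|_\infty\le s$, and then $S_t(g+\xi)\le13s$. Each chosen vertex contributes a squared error of at least $9s^2$, which gives risk at least $cn\log n$.

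The bound for $P_\alpha$ is the usual dual norm argument combined with (12). Monotonicity gives $\|P_\alpha(g+\xi)-P_\alpha\xi-g\|^2\le2\alpha J(g)$. Moreover, $P_\alpha\xi=\bar\xi$ if $\alpha\ge\|\xi\|_*$, and always $\|P_\alpha\xi\|\le\|\xi\|$. For $\alpha=C(\log n)^{3/4}$, (12) therefore implies $\mathbb E\|P_\alpha\xi\|^2\le C$. ∎

### 4.2 Spectral Clustering with Random Initialization

By Theorem 2, an extinction profile computed from a random datum may detect nothing but the largest initial value. For planar clusters there is a positive result.

Consider a connected graph made of $k\ge2$ copies $V_1,\dots,V_k$ of the $n\times n$ grid with unit weights. Further edges join boundary vertices of different copies, and their total weight at each vertex is at most $\beta$. Cutting off a copy costs at most $4\beta n$, compared with $n$ for a straight cut through it.

**Corollary 3.** Let $\beta$ be below a sufficiently small absolute constant, let $n$ be large, and start the flow on this graph from white noise. There is a time $t_*=C\log n$ such that the following holds with probability at least $1-Ck^2(\beta\log n+1/n)$. The solution is constant on each $V_i$ for all $t\ge t_*$, and its $k$ values at time $t_*$ are distinct. For $k=2$, the extinction profile is then a nonzero multiple of $1_{V_1}-1_{V_2}$.

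*Proof.* Let $u$ be the restriction of the solution to one copy, regarded as a function on $\Omega$. It is an odd $1$-Lipschitz function of the whole noise. In the interpolation of Section 2, assign the total flux of the additional edges at a boundary pixel to one of its sides on $\partial\Omega$. The normal trace of $z$ is then bounded by $\beta$, and Green's formula gives (5) with the additional term $2\beta\int_{\partial\Omega}\omega|u|$.

By Proposition 1 and (6), $\|u\|\le C\sqrt{\log n}$ at time $\tau\log_2(2n)$, with probability at least $1-1/n$. For small $\beta$, the trace inequality and (3) give
$$\frac12\frac d{dt}\|u-\bar u\|^2\le-J(u)+\beta\int_{\partial\Omega}|u-\bar u|\le-c\|u-\bar u\|.$$
So, with probability at least $1-k/n$, the solution is constant on every copy from time $t_*=C\log n$ on.

The sums of the solution over the copies are initially independent Gaussians of variance $n^2$. They change with speed at most $4\beta n$. The probability that two of them agree at time $t_*$ is therefore at most $Ck^2\beta t_*$. For $k=2$ the flow is not extinct at $t_*$ on the remaining event, so its profile is constant on both copies and has mean zero. ∎

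For fixed $k$ and $\beta=o(1/\log n)$, all clusters are thus recovered exactly before extinction, with probability tending to one. This agrees with the observation in [9] that a multi-class partition can appear during the flow even when the final profile is binary.

### 4.3 Outlook: Macroscopic Profiles

The constants in Theorem 1 do not match, and we have not shown that $T(\xi)/\log n$ converges. The exponent in its third part is small. We expect that planar extinction profiles of noise split the domain into parts of area comparable to $n^2$, but our estimates do not prove this. The results also use Gaussian noise and regular geometry. Their extension to other distributions, and to the nearest-neighbor graphs of random point clouds used in [9], remains open.
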